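# Generic Nondegeneracy and Morse Relations for Problems with State Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth control problem with fixed end points, no control constraints, and any number of first order state constraints. We perturb the terminal point, together with either the bounds or the cost, by a generic smooth function of time. Every regular extremal then has finitely many boundary arcs, with simple nontangential junctions and strictly positive multiplier densities. It is also normal, and its second variation is nondegenerate. Here "regular" means that the cost multiplier is one, the control is continuous, the rank and strengthened Legendre conditions hold, and no constraint is active at the end points. For such extremals the second order necessary condition is generically sufficient for a weak minimum. For systems affine in the control with cost quadratic in the control, under compactness, rank and qualification hypotheses, the extremals satisfy the Morse relations.

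**Table of Contents**

1. Introduction
2. Regular Extremals
3. Nondegeneracy
4. A Lemma on the Contact Sets
5. Proof of the First Three Statements of Theorem 3.1
6. Proof of the Last Two Statements of Theorem 3.1
7. Proof of the Relation (8)
8. Two Auxiliary Lemmas

## 1. Introduction

Consider the arcs $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^q$, $0\le t\le T$, which satisfy

$$\dot x=f(t,x,u),\qquad x(0)=x^0,\qquad x(T)=b,\tag{1a}$$

$$y^\alpha(t):=\psi^\alpha(t,x(t))-\zeta^\alpha(t)\le0,\qquad\alpha=1,\dots,m.\tag{1b}$$

Such arcs are called admissible. Among them we wish to minimize

$$J=\int_0^T\big[L(t,x,u)+\xi(t)\cdot x\big]\,dt.\tag{2}$$

The functions $f,L,\psi,\zeta,\xi$ are of class $C^\infty$.

Russak [1] showed that along a normal solution the multipliers are unique and the second variation is nonnegative on a cone of variations. Later work on shooting and sensitivity [2], [3], [4] rests on further hypotheses about the unknown solution. Typically there must be finitely many junctions, these must be nontangential, and complementarity must be strict. Smoothness of the data does not imply these properties, since a contact set may be a Cantor set [5]. Finiteness is known for geodesics around an analytic obstacle in Euclidean space [6].

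We prove that all of these hypotheses, together with normality and nondegeneracy of the second variation, hold generically. They hold at every regular extremal at once, minimizing or not, and for any number of interacting constraints. It suffices to perturb $b$ and one of $\zeta,\xi$. Each such extremal then has a Morse index. For the problems of Theorem 3.2, the numbers of extremals of each index are bounded below by the Betti numbers of the space of admissible arcs.

The closest precedents are these.

- Without state constraints, nondegeneracy for almost every end point and the resulting Morse relations are classical for geodesics [7]. With state constraints, moving the end points is not enough (Section 3).
- The finite dimensional analogues are due to Spingarn and Rockafellar [8] and to Jongen, Jonker and Twilt [9].
- Generic regularity for the scalar elliptic obstacle problem was proposed by Schaeffer [10] and proved in dimensions up to four in [11]. That work uses the comparison principle, which is not available here.
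- Marino and Scolozzi [12] obtained multiple geodesics with obstacle by Lusternik–Schnirelmann theory. Index formulas for control problems are developed in [13].

To our knowledge, the generic statement for state constrained control is new even for $m=1$. We make no claim about constraints of higher order, about strictly abnormal extremals, or about perturbations restricted to be independent of time.

## 2. Regular Extremals

Put $H=L+\xi\cdot x+p\cdot f$. The *contact set* of the constraint $\alpha$ is $S_\alpha=\{t:y^\alpha(t)=0\}$, and $\alpha$ is *active* at the points of $S_\alpha$. An *extremal* is an admissible arc, together with a function $p$ of bounded variation and measures $\nu_\alpha\ge0$ carried by $S_\alpha$, such that

$$-dp=H_x\,dt+\psi_x^{\mathsf T}d\nu,\qquad H_u=0.\tag{3}$$

It is *regular* if the following hold.

- (R1) No constraint is active at $0$ or $T$.
- (R2) The control is continuous, and at each time the vectors $\psi^\alpha_xf_u$, for $\alpha$ active, are independent.
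- (R3) $H_{uu}$ is positive definite along the arc.

At an atom of $\nu$, (3) and continuity of $u$ give $f_u^{\mathsf T}\psi_x^{\mathsf T}\nu\{t\}=0$. Thus (R2) excludes atoms, and $p$ is continuous.

A regular extremal is therefore a continuous curve $X=(t,x,p,u)$ in

$$\mathcal N=\{X:\ H_u=0,\ H_{uu}>0\}.$$

This manifold does not depend on $\zeta,\xi,b$. It has dimension $2n+1$, with local coordinates $(t,x,p)$. On it define

$$W=f_uH_{uu}^{-1}f_u^{\mathsf T},\qquad B=\psi_xW\psi_x^{\mathsf T}.$$

By (R2) and (R3), the block of $B$ belonging to the active indices is positive definite.

The following lemma is a form of Hager's regularity theorem [14].

**Lemma 2.1.** *Along a regular extremal, $d\nu=\rho\,dt$ with $\rho$ bounded, and almost everywhere*

$$\ddot y=r+B\rho,\qquad r=r_0(X)-\ddot\zeta+\psi_xW\xi,\tag{4}$$

$$\rho_\alpha y^\alpha=\rho_\alpha\dot y^\alpha=\rho_\alpha\ddot y^\alpha=0\quad\text{for each }\alpha.\tag{5}$$

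*Here $r_0$ is smooth on $\mathcal N$ and independent of $\zeta,\xi,b$.*

*Proof.* In the coordinates $(t,x,p)$ we have $\partial f/\partial p=-W$. The function $\dot y$ is continuous and of bounded variation, and the chain rule gives $d\dot y=r\,dt+B\,d\nu$.

On $S_\alpha$ we have $\dot y^\alpha=0$. By the coarea formula, the derivative of a continuous function of bounded variation vanishes on each of its level sets. Hence $d\dot y^\alpha$ vanishes on $S_\alpha$.

Let $\omega$ be the density of the singular part of $\nu$ with respect to its total variation. Then $\omega\cdot B\omega=0$, and $\omega$ has only active components, so $\omega=0$. This proves (4) and (5). They give $\rho\cdot B\rho=-\rho\cdot r$, so $\rho$ is bounded. ∎

For a set of indices $I$, define a smooth vector field $F_I$, on the part of $\mathcal N$ where $B_{II}>0$, by

$$\dot t=1,\quad\dot x=f,\quad\dot p=-H_x-\psi_x^{\mathsf T}\rho,\qquad\rho_I=-B_{II}^{-1}r_I,\quad\rho_\alpha=0\ \ (\alpha\notin I).\tag{6}$$

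A regular extremal follows $F_I$ on any interval where its active set is $I$. We regard $y$ and $\dot y=\psi_t+\psi_xf-\dot\zeta$ as functions on $\mathcal N$.

For $U$ disjoint from $I$, write

$$\tilde B=B_{UU}-B_{UI}B_{II}^{-1}B_{IU}.$$

This matrix is positive definite when $B$ is positive definite on $I\cup U$. By (4) and (6), adding $(\psi^U_x)^{\mathsf T}a$ to the value of $\xi$ at a point changes the value of $\ddot y^U$ along $F_I$ at that point by $\tilde Ba$.

## 3. Nondegeneracy

A *variation* is a function $w\in L^2$. With it we associate $\delta x$ and $z$ by

$$\delta\dot x=f_x\delta x+f_uw,\qquad\delta x(0)=0,\qquad z^\alpha=\psi^\alpha_x\delta x.$$

Put

$$Y_0=\{w:\ z^\alpha=0\text{ on }S_\alpha\text{ for all }\alpha\},\qquad Y=\{w\in Y_0:\ \delta x(T)=0\}.$$

Adapting [1] to fixed end points, we call the arc *normal* if $\delta x(T)$ takes all values as $w$ ranges over the continuous variations for which each $z^\alpha$ vanishes near $S_\alpha$.

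The Lagrangian $\mathcal L=J+p(T)\cdot x(T)+\sum\int y^\alpha d\nu_\alpha$, as a function of the control, is stationary at an extremal. Its Hessian is the *second variation*

$$Q(w)=\int_0^T\Big[H_{xx}(\delta x,\delta x)+2H_{xu}(\delta x,w)+H_{uu}(w,w)+\sum_\alpha\rho_\alpha\psi^\alpha_{xx}(\delta x,\delta x)\Big]dt.$$

By (R3), $Q$ is a coercive form plus a weakly continuous one. Consequently

$$\|h_k\|_2=1,\quad h_k\rightharpoonup h,\quad\limsup Q(h_k)\le0\quad\Longrightarrow\quad h\ne0,\quad Q(h)\le0.\tag{7}$$

For the same reason, the dimension of a subspace of $Y$ on which $Q$ is negative definite has a finite maximum. This maximum is the *index* of the extremal.

We perturb the problem in either of two ways.

- **Case A.** The function $\xi$ is fixed, and the parameter is $\pi=(\zeta,b)$.
- **Case B.** The function $\zeta$ is fixed, and the parameter is $\pi=(\xi,b)$.

The parameter space $\Pi$ carries the $C^\infty$ topology. Let $\Pi_d$ be the subspace in which the function is a polynomial of degree at most $d$. A subset of $\Pi$ is *negligible* if it lies in a countable union of closed sets, each of which, for some $d$, meets every translate of $\Pi_d$ in a set of Lebesgue measure zero.

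A negligible set is of first category, and it is shy in the sense of [15]. For a concrete consequence, add $\varepsilon(\sum_jc_jt^j/j!,\ c)$ to any parameter, where $\varepsilon>0$ and $c,c_0,c_1,\dots$ are independent and uniformly distributed in unit cubes. By Fubini's theorem, the result avoids a given negligible set with probability one.

**Theorem 3.1.** *In each of Cases A and B there is a negligible set of parameters outside which every regular extremal has the following properties.*

*(i) Each $S_\alpha$ is a finite union of disjoint closed intervals of positive length. No two of these intervals, for the same or for different $\alpha$, share an end point.*

*(ii) Each $\rho_\alpha$ is piecewise smooth and has a positive lower bound on $S_\alpha$. At each end point of $S_\alpha$, the limit of $\ddot y^\alpha$ from outside $S_\alpha$ is negative.*

*(iii) The shooting equations (12), in the unknowns $p(0)$ and the junction times, have a nonsingular Jacobian.*

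*(iv) The arc is normal, its multipliers are unique, and $Q$ is nondegenerate on $Y$.*

*(v) The arc is a local minimum in the $L^\infty$ norm of the control if and only if $Q\ge0$ on $Y$. In that case $J(u')\ge J(u)+\gamma\|u'-u\|_2^2$ for some $\gamma>0$ and all admissible $u'$ uniformly near $u$.*

An extremal with properties (i)–(iv) will be called *nondegenerate*. By (ii), its cone of critical variations is the linear space $Y$.

The function in the parameter cannot be dispensed with. Take $n=m=1$, $\dot x=u$, $L=u^2/2$, $\xi=0$ and the constraint $x\ge\beta(t)$. Let $\beta\le0$ be smooth and vanish exactly on a Cantor set in $(0,T)$. For all $x^0\in(\beta(0),0)$ and $b\in(\beta(T),0)$, the solution is the least concave majorant of $\beta$ with these end values. It vanishes on the convex hull of the Cantor set. Thus (i) fails on an open set of end points.

For the global theory, let $\mathcal C^c$ be the set of admissible controls with $J\le c$, with the $L^2$ metric. We assume:

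- (M1) $f$ is affine in $u$, and $L$ is a quadratic polynomial in $u$ with $L_{uu}>0$.
- (M2) The set $\{(t,x):0\le t\le T,\ \psi\le\zeta\}$ is compact. The vectors $\psi^\alpha_xf_u$, for $\alpha$ active, are independent at each of its points. All constraints hold strictly at $(0,x^0)$ and $(T,b)$.
- (M3) At each point of $\mathcal C^c$ the map $w\mapsto\delta x(T)$ is onto, and some $w$ with $\delta x(T)=0$ has $z^\alpha<0$ on $S_\alpha$ for all $\alpha$.

Condition (M3) is the Mangasarian–Fromovitz condition.

**Theorem 3.2.** *Assume (M1)–(M3), and let the parameter lie outside the negligible set of Theorem 3.1. Then $\mathcal C^c$ contains finitely many extremals, and all of them are nondegenerate. Suppose none has $J=c$, and let $M_k$ of them have index $k$. Then, for homology over any field,*

$$\sum_kM_ks^k=\sum_k\dim H_k(\mathcal C^c)\,s^k+(1+s)R(s),\tag{8}$$

*where $R$ is a polynomial with nonnegative integer coefficients.*

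**Corollary 3.3.** *Let $\dot x=u$, assume (M1) and (M2), and suppose $\Omega=\{x:\psi(0,x)\le\zeta(0)\}$ is connected. Outside the same negligible set, the number of extremals of index $k$ is at least the $k$-th Betti number of the loop space of $\Omega$.*

For example, let $\Omega$ be a ball in $\mathbb R^3$ with $l$ disjoint smaller balls removed from its interior. Its loop space homology is the tensor algebra on $l$ generators of degree one. Hence there are generically at least $l^k$ extremals of index $k$. In Case B the obstacles are not perturbed.

## 4. A Lemma on the Contact Sets

For $\alpha\notin I$, let $D_j$ be the $j$-th derivative of $y^\alpha$ along $F_I$. We say that a parameter has *finite order* if, for all such $I$ and $\alpha$, the functions $D_2,\dots,D_{2n+3}$ have no common zero on the part of $\mathcal N$ where $0<t<T$ and $B$ is positive definite on $I\cup\{\alpha\}$.

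**Lemma 4.1.** *The parameters which do not have finite order form a negligible set.*

*Proof.* In Case A, $F_I$ does not involve $\zeta^\alpha$. So $D_j$ is $-(\zeta^\alpha)^{(j)}(t)$ plus a term independent of $\zeta^\alpha$.

In Case B, fix a point $X$ with time coordinate $t_0$, and vary $\xi$ by the constant vector $(\psi^\alpha_x)^{\mathsf T}$ times $(t-t_0)^{j-2}/(j-2)!$. At $X$ this changes $D_j$ at the rate $\tilde B>0$ and leaves $D_2,\dots,D_{j-1}$ unchanged.

In both cases the derivative of $(D_2,\dots,D_{2n+3})$ with respect to $\pi$ is onto. There are $2n+2$ equations on a manifold of dimension $2n+1$, so Lemma 8.1 applies. ∎

**Lemma 4.2.** *If the parameter has finite order, then every contact set of a regular extremal has finitely many components.*

*Proof.* Fix a time in $(0,T)$ and translate it to $0$. Call $\alpha$ *settled* if, on some interval $(0,\delta)$, either $y^\alpha\equiv0$ or $y^\alpha<0$ throughout. We show that every index is settled. The same argument applies to the left of $0$, and the lemma then follows by compactness.

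Let $I$ consist of the settled indices with $y^\alpha\equiv0$. Let $U$ be the set of unsettled indices, and suppose $U\ne\emptyset$. All indices in $I\cup U$ are active at $0$. In particular $y^U(0)=\dot y^U(0)=0$.

*Step 1: the leading term.* Eliminating $\rho_I$ by means of $\ddot y^I=0$ gives, for small $t>0$,

$$\dot X=F_I(X)+O(|\rho_U|),\qquad\ddot y^U=\tilde r(X)+\tilde B(X)\rho_U.$$

Here $\tilde r$ is the second derivative of $y^U$ along $F_I$. Let $\hat X$ be the integral curve of $F_I$ through $X(0)$. Finite order gives

$$\tilde r(\hat X(t))=at^j+O(t^{j+1})$$

for some $j\ge0$ and some vector $a\ne0$.

By (5), $|\rho_U|\le C|\tilde r(X)|\le C(t^j+|X-\hat X|)$. Gronwall's inequality now gives $X-\hat X=O(t^{j+1})$ and $\rho_U=O(t^j)$. With $B_0=\tilde B(X(0))$ we obtain

$$\ddot y^U=at^j+B_0\rho_U+O(t^{j+1}).$$

Put $\kappa=j+2$, $t=e^{-s}$, $y^U=t^\kappa v(s)$ and $\rho_U=t^j\omega(s)$. Then

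$$v''-(2\kappa-1)v'+\kappa(\kappa-1)v=a+B_0\omega+O(e^{-s}).\tag{9}$$

The functions $v,v',v'',\omega$ are bounded, with $v\le0\le\omega$. Almost everywhere, $\omega_\alpha v_\alpha=\omega_\alpha v'_\alpha=\omega_\alpha v''_\alpha=0$.

*Step 2: $v$ has a limit.* We use the one dimensional form of Weiss's monotonicity argument [16]. Multiply (9) by $B_0^{-1}v'$. The term in $\omega$ drops out, and

$$\frac d{ds}\Big[\tfrac12v'\cdot B_0^{-1}v'+\tfrac12\kappa(\kappa-1)\,v\cdot B_0^{-1}v-a\cdot B_0^{-1}v\Big]=(2\kappa-1)\,v'\cdot B_0^{-1}v'+O(e^{-s}).$$

The bracket is bounded, so $v'$ is square integrable at infinity. Since $v''$ is bounded, $v'\to0$.

Averaging (9) over unit intervals shows that each limit point $\bar v$ of $v$ satisfies

$$\kappa(\kappa-1)\bar v=a+B_0\bar\omega,\qquad\bar v\le0\le\bar\omega,\qquad\bar v\cdot\bar\omega=0$$

for some $\bar\omega$. A solution of this system is determined by the set of indices at which $\bar v$ vanishes, so there are finitely many. The set of limit points is connected. Therefore $v\to\bar v$.

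If some $\bar v_\alpha<0$, then $\alpha$ is settled, which is impossible. Hence $\bar v=0$ and $a=-B_0\bar\omega$. The set $P=\{\alpha:\bar\omega_\alpha>0\}$ is nonempty because $a\neq0$. Equation (9) becomes

$$v''=B_0(\omega-\bar\omega)+o(1)\qquad(s\to\infty).\tag{10}$$

*Step 3: $v_P$ vanishes for large $s$.* Let $\Delta$ be an interval of length $h$, far to the right, on which the vector $v_P$ has no zero. Almost everywhere on $\Delta$ some $\omega_\alpha$ with $\alpha\in P$ vanishes, so $|\omega-\bar\omega|$ is bounded below there.

Let $\chi$ be a fixed nonnegative bump function, rescaled to $\Delta$. Multiply (10) by $\chi(\omega-\bar\omega)$ and use $\omega\cdot v''=0$. For some $c_1>0$,

$$c_1h\le-\int\chi\,\bar\omega\cdot v''+o(1)h=-\int\chi''\,\bar\omega\cdot v+o(1)h.$$

Since $|\chi''|\le C/h^2$, there is $c_2>0$, independent of $\Delta$, with

$$\sup_\Delta|v_P|\ge c_2h^2.\tag{11}$$

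As $v$ is bounded, $v_P$ has arbitrarily large zeros. If it does not vanish for all large $s$, the set $\{v_P\ne0\}$ therefore has bounded components $\Delta$ arbitrarily far to the right.

On such a component, let $\ell$ be the affine function which agrees with $v$ at the ends, and put $e=v-\ell$. Then $\ell\le0$ and $\ell_P=0$, so

$$e\cdot(\omega-\bar\omega)=-\ell\cdot\omega-v\cdot\bar\omega\ge0.$$

Multiplying (10) by $B_0^{-1}e$ and integrating by parts gives, for some $c_3>0$,

$$\frac{c_3}h\sup_\Delta|e|^2\le\int_\Delta e'\cdot B_0^{-1}e'\le o(1)\,h\sup_\Delta|e|.$$

Thus $\sup_\Delta|v_P|\le\sup_\Delta|e|=o(1)h^2$, contrary to (11).

Hence $v_P=0$ for large $s$, and the indices in $P$ are settled. This contradiction proves that $U$ is empty. ∎

## 5. Proof of the First Three Statements of Theorem 3.1

Consider a regular extremal whose contact sets have finitely many components. Let $\tau_1<\dots<\tau_N$ be the distinct end points of all these components, and put $\tau_0=0$ and $\tau_{N+1}=T$. Let $I_i$ be the active set on $(\tau_i,\tau_{i+1})$. Let $U_i$ consist of the $\alpha$ for which a component of $S_\alpha$ begins at $\tau_i$. It is disjoint from $I_{i-1}$.

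The list of the sets $I_i,U_i$ is the *type* of the extremal. There are countably many types. The total number of components is $A=\sum|U_i|$. Clearly $N\le2A$, with equality exactly when (i) holds.

Fix a type. We use shooting in the manner of [2], [3]. The unknown $\theta$ consists of a point $X(0)\in\mathcal N$ with $t=0$ and $x=x^0$, and of ordered times $\tau_1,\dots,\tau_N$. It ranges over a manifold of dimension $n+N$, with local coordinates $p(0),\tau$.

Starting from $X(0)$, follow $F_{I_i}$ on $[\tau_i,\tau_{i+1}]$ for $i=0,\dots,N$. We work on the open set of $(\theta,\pi)$ for which this continuous curve exists and $B$ is positive definite on $I_{i-1}\cup U_i$ at each $\tau_i$. The *shooting equations* are

$$y^\alpha(\tau_i)=\dot y^\alpha(\tau_i)=0\quad(\alpha\in U_i,\ 1\le i\le N),\qquad x(T)-b=0.\tag{12}$$

Their left sides define a map $\mathcal S$ into $\mathbb R^{2A+n}$. Every regular extremal of the given type yields a zero of $\mathcal S$.

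For $\alpha\in I_i$ we introduce two kinds of augmented map, with $\rho$ given by (6).

- $\mathcal S'$ appends $\rho_\alpha(\tau_i+)$ or $\rho_\alpha(\tau_{i+1}-)$.
- $\mathcal S''$ has a further unknown $s\in(\tau_i,\tau_{i+1})$, and appends $\rho_\alpha(s)$ and $\dot\rho_\alpha(s)$.

**Lemma 5.1.** *The derivatives of $\mathcal S$, $\mathcal S'$ and $\mathcal S''$ with respect to $\pi$ are onto.*

*Proof.* Varying $b$ changes only the last $n$ components of $\mathcal S$, and does so arbitrarily. Consider the other components.

In Case A, the type and the times $\tau_i$ assign to each $\alpha$ a family of disjoint closed intervals, some possibly reduced to points. Vary $\zeta^\alpha$ by a function which is affine near one of these and zero near the others. The fields (6) involve $\zeta^\alpha$ only through $\ddot\zeta^\alpha$ on these intervals, so the curve does not change. The two components of $\mathcal S$ belonging to the chosen interval change arbitrarily, and the rest do not change.

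In Case B, fix $i$, put $U=U_i$, and vary $\xi$ by

$$(\psi^U_x)^{\mathsf T}\big|_{\tau_i}\;h^{-2}a\big((\tau_i-t)/h\big),\qquad a\in C_c^\infty((0,1);\mathbb R^U).$$

The resulting variation of the curve is zero before $\tau_i-h$ and is $O(1/h)$ on $[\tau_i-h,\tau_i]$. On that interval, the variation $z$ of $y^U$ satisfies $\ddot z=h^{-2}\tilde Ba+O(1/h)$, with $\tilde B$ evaluated at $\tau_i$. Hence

$$z(\tau_i)=\tilde B\int_0^1\sigma a(\sigma)\,d\sigma+O(h),\qquad h\dot z(\tau_i)=\tilde B\int_0^1a(\sigma)\,d\sigma+O(h).$$

For small $h$ we can thus prescribe the variations of the components belonging to $\tau_i$ without affecting earlier ones. This triangular structure proves the assertion for $\mathcal S$.

It remains to vary the appended components alone. Let $s$ be the time at which they are evaluated, and let $\chi$ be a bump function equal to one near $0$. In Case A vary $\zeta^\alpha$ by

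$$\chi((t-s)/h)\,\big[a_0(t-s)^2/2+a_1(t-s)^3/6\big].$$

In Case B vary $\xi$ by

$$(\psi^\alpha_x)^{\mathsf T}\big|_s\ \chi((t-s)/h)\,\big[a_0+a_1(t-s)\big].$$

The vector fields vary by $O(1)$ on an interval of length $O(h)$. So the curve and $\mathcal S$ vary by $O(h)$.

By (4) and (6), the variation of $(\rho_\alpha,\dot\rho_\alpha)$ at $s$ is, up to $O(h)$, a triangular linear function of $(a_0,a_1)$. Its diagonal entries are $(B_{I_iI_i}^{-1})_{\alpha\alpha}>0$ in Case A and $-1$ in Case B. Let $h\to0$. The range of the derivative is finite dimensional, hence closed, so it contains the coordinate directions of the appended components. ∎

Apply Lemma 8.1 to all of these countably many maps, and exclude also the set of Lemma 4.1. The union of the excluded sets is negligible. For any other parameter, each regular extremal has a type by Lemma 4.2, and $0$ is a regular value of the corresponding map $\mathcal S$. Thus $n+N\ge2A+n$. It follows that $N=2A$ and that the Jacobian is square and nonsingular. This proves (i) and (iii).

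The maps $\mathcal S'$ and $\mathcal S''$ have more components than unknowns, so they have no zeros. Along the extremal $\rho_\alpha\ge0$. An interior zero of $\rho_\alpha$ would therefore be a zero of $\mathcal S''$, and a zero at an end would be a zero of $\mathcal S'$. Hence $\rho_\alpha>0$ on each closed interval $[\tau_i,\tau_{i+1}]$ with $\alpha\in I_i$.

At a junction exactly one index $\alpha$ enters or leaves. Let $I$ be the set of indices which stay active, and let brackets denote jumps. Then

$$[\rho]\ \text{is supported in }I\cup\{\alpha\},\qquad(B[\rho])_I=[\ddot y^I]=0,\qquad[\rho_\alpha]\ne0.\tag{13}$$

Thus $[\ddot y^\alpha]=\tilde B[\rho_\alpha]$ with $\tilde B>0$. Since $\rho_\alpha$ is positive inside $S_\alpha$ and zero outside, the outer limit of $\ddot y^\alpha$ is negative. This proves (ii).

## 6. Proof of the Last Two Statements of Theorem 3.1

**Lemma 6.1.** *Assume (i)–(iii). Suppose that $w\in Y$ and $\lambda\in\mathbb R^n$ satisfy*

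$$Q(w,w')+\lambda\cdot\delta x'(T)=0\quad\text{for all }w'\in Y_0.$$

*Then $w=0$ and $\lambda=0$.*

*Proof.* By Lemma 8.2, the map $w'\mapsto(z'^\alpha|_{S_\alpha})_\alpha$ is onto $\prod H^1(S_\alpha)$. So there are $\sigma_\alpha\in H^1(S_\alpha)^*$ with

$$Q(w,w')+\lambda\cdot\delta x'(T)+\sum\langle\sigma_\alpha,z'^\alpha\rangle=0\qquad\text{for all }w'\in L^2.$$

As a distribution, $\sigma_\alpha=-\dot\mu_\alpha$, where $\mu_\alpha\in L^2$ is locally constant off $S_\alpha$.

Define $\delta p$ by the linearization of the adjoint equation in (3), with $\delta p(T)=\lambda$ and with $\sigma$ as the variation of $\rho$. Integration by parts turns the last identity into the linearization of $H_u=0$. Thus $\delta X=(0,\delta x,\delta p,w)$ solves the linearized extremal equations.

The function $\delta p-\psi_x^{\mathsf T}\mu$ is absolutely continuous, and therefore so is $\dot z+B\mu$. On $(\tau_i,\tau_{i+1})$ we have $\dot z^{I_i}=0$, and the components of $\mu$ outside $I_i$ are constant. Hence $\mu$ is absolutely continuous on this interval, up to its ends. The equation $\ddot z^{I_i}=0$ then says that $\sigma$ is the linearization of the formula for $\rho$ in (6). So $\delta X$ solves the variational equation of $F_{I_i}$ there.

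At a junction $\tau$, with $I$ and $\alpha$ as in (13), the atom $\sigma\{\tau\}$ is supported in $I\cup\{\alpha\}$. It satisfies $(B\sigma\{\tau\})_I=[\dot z^I]=0$. These conditions define a line, which by (13) is spanned by $[\rho]$. Write $\sigma\{\tau\}=-[\rho]\,\delta\tau$. Then

$$[\delta X]=-[\dot X]\,\delta\tau,$$

which is the jump produced by shifting the switching time by $\delta\tau$.

It follows that $\delta X$ is the variation of the shooting curve in the direction $\delta\theta=(\delta p(0),\delta\tau_1,\dots,\delta\tau_N)$. At an entry time of $\alpha$, the variations of the two components in (12), computed from the right, are

$$z^\alpha(\tau)+\dot y^\alpha(\tau)\,\delta\tau=0,\qquad\dot z^\alpha(\tau+)+\ddot y^\alpha(\tau+)\,\delta\tau=0.$$

Also $\delta x(T)=0$. By (iii), $\delta\theta=0$. Hence $\delta X=0$, so $w=0$ and $\lambda=0$. ∎

*Proof of (iv).* Taking $w=0$ in Lemma 6.1 shows that $\delta x(T)$ maps $Y_0$ onto $\mathbb R^n$. The density assertion of Lemma 8.2 then gives normality.

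If $w$ is in the kernel of $Q$ on $Y$, the functional $Q(w,\cdot)$ on $Y_0$ factors through $\delta x'(T)$. Lemma 6.1 gives $w=0$.

Suppose two systems of multipliers belong to the arc. The difference of their values $p(T)$ annihilates $\delta x(T)$ on $Y_0$, so it is zero. The difference of their measures then annihilates every $z$, so it is zero by Lemma 8.2. This proves (iv).

Let $S_\alpha^\varepsilon$ be the closed $\varepsilon$-neighborhood of $S_\alpha$. For small $\varepsilon$, normality and Lemma 8.2 show that

$$\Gamma(u)=\big(x(T),\ (y^\alpha|_{S^\varepsilon_\alpha})_\alpha\big)\tag{14}$$

has a surjective derivative at the extremal. This holds both from $L^\infty$ to $\mathbb R^n\times\prod W^{1,\infty}(S_\alpha^\varepsilon)$ and from $L^2$ to $\mathbb R^n\times\prod H^1(S_\alpha^\varepsilon)$. Moreover, the continuous variations in $Y$ with each $z^\alpha$ zero near $S_\alpha$ are dense in $Y$. Indeed, those in $Y_0$ are dense in $Y_0$, and $Y$ is closed and of finite codimension in $Y_0$.

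*Proof of (v).* Necessity follows the imbedding argument of [1]. Take $w$ in the dense class just described, and take $\varepsilon$ so small that $\Gamma'(u)w=0$. Lyusternik's theorem gives controls $u_s=u+sw+o(s)$ along which $\Gamma$ is constant. They are admissible for small $s$, and

$$J(u_s)-J(u)=\mathcal L(u_s)-\mathcal L(u)=\tfrac12s^2Q(w)+o(s^2).$$

So a local minimum has $Q\ge0$ on $Y$.

Conversely, let $Q\ge0$ on $Y$. By (iv), $Q>0$ on $Y\setminus\{0\}$. If the growth estimate fails, there are admissible $u_k\ne u$ converging uniformly to $u$ with $J(u_k)-J(u)\le o(t_k^2)$, where $t_k=\|u_k-u\|_2$. We may suppose that $h_k=(u_k-u)/t_k\rightharpoonup h$. Expansion of $\mathcal L$ gives

$$J(u_k)-J(u)=\tfrac12t_k^2Q(h_k)+\sum_\alpha\int|y_k^\alpha|\rho_\alpha\,dt+o(t_k^2).$$

Hence $\limsup Q(h_k)\le0$, and the integrals are $O(t_k^2)$. On $S_\alpha$ the quotients $y_k^\alpha/t_k$ converge uniformly to the function $z^\alpha$ belonging to $h$. By (ii) this function vanishes on $S_\alpha$. Since also $\delta x(T)=0$, we have $h\in Y$, which contradicts (7). Theorem 3.1 is proved. ∎

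## 7. Proof of the Relation (8)

Assume (M1)–(M3). Then $J$, $x(T)$ and $y\in H^1$ are smooth functions of $u\in L^2$ near $\mathcal C^c$. The set $\mathcal C^c$ is bounded and weakly closed, and $J$ is bounded below on it.

Every extremal is regular. To see this, note that $H_u=0$ expresses $u$ as a smooth function of $(t,x,p)$, so $u$ has one-sided limits. At an atom of $\nu$ we have $[\dot y]=B\nu\{t\}$, while $[\dot y^\alpha]\le0$ for active $\alpha$ because $y^\alpha$ has a maximum at $t$. Hence $\nu\{t\}\cdot B\nu\{t\}\le0$. So there are no atoms, and $u$ is continuous.

We use the following result of Corvellec [17]. Let $J$ be continuous on a complete metric space $Z$. The *weak slope* $|dJ|(u)$ is the supremum of the $\sigma\ge0$ for which there is a continuous deformation $\mathcal H(u',s)\in Z$, defined for $u'$ near $u$ and small $s\ge0$, with

$$\operatorname{dist}(\mathcal H(u',s),u')\le s,\qquad J(\mathcal H(u',s))\le J(u')-\sigma s.$$

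A point is *critical* if its weak slope is zero. Its *critical groups* are $H_k(Z_u,Z_u\setminus\{u\})$, where $Z_u=\{J\le J(u)\}$.

Suppose that $J$ is bounded, that every sequence with $|dJ|\to0$ has a convergent subsequence, and that there are finitely many critical points, with critical groups of finite total dimension. Then the sum of the Poincaré polynomials of the critical groups equals that of $Z$ plus $(1+s)R(s)$, where $R$ has nonnegative integer coefficients.

We apply this to $Z=\mathcal C^c$.

**Lemma 7.1.** *The critical points in $\mathcal C^c$ are exactly the extremals. Every sequence in $\mathcal C^c$ with $|dJ|\to0$ has a convergent subsequence.*

*Proof.* At an extremal $u$, every admissible $u'$ satisfies

$$J(u')-J(u)\ge\mathcal L(u')-\mathcal L(u)=o(\|u'-u\|).$$

So $u$ is critical.

Now let $u\in\mathcal C^c$, and suppose that a variation $w$ satisfies

$$\delta x(T)=0,\qquad z^\alpha<0\text{ on }S_\alpha,\qquad J'(u)w<0.\tag{15}$$

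Project $w$ orthogonally onto the tangent spaces of the manifold $x(T)=b$. Near $u$, the flow of this field preserves admissibility and decreases $J$. It shows that $|dJ|(u)\ge|J'(u)w|/\|w\|$.

At a critical point, then, (15) has no solution. Separation in $\mathbb R\times\prod C(S_\alpha)$ gives multipliers, and (M3) allows the cost multiplier to be taken as one. The point is therefore an extremal.

Let $|dJ|(u_k)\to0$. We may suppose that $u_k\rightharpoonup u\in\mathcal C^c$, and the states then converge uniformly. If $w_k\rightharpoonup w$, the linearized state of $w_k$ at $u_k$ converges uniformly to that of $w$ at $u$. This follows from its boundedness in $H^1$ and passage to the limit in the linearized equation. By (M1) it follows that

$$J'(u_k)(u-u_k)\le-\gamma\|u-u_k\|^2+o(1)$$

for some $\gamma>0$.

Suppose $\|u-u_k\|\ge\delta>0$ along a subsequence. Let $\bar w$ be the variation at $u$ supplied by (M3), and consider $u-u_k+\varepsilon\bar w$. A correction of size $o(1)$, taken in a fixed finite dimensional space, makes its terminal variation at $u_k$ zero.

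For fixed small $\varepsilon>0$ and large $k$, the corrected variation satisfies (15) at $u_k$. Indeed, the contact sets of $u_k$ lie in small neighborhoods of those of $u$, and the derivative of $J$ is at most $-\gamma\delta^2/2$. These variations are bounded, which contradicts $|dJ|(u_k)\to0$. ∎

**Lemma 7.2.** *A nondegenerate extremal $u$ is isolated among extremals. If its index is $i$, its critical groups have dimension one in degree $i$ and vanish in the other degrees.*

*Proof.* By density, choose an $i$-dimensional subspace $V\subset Y$ on which $Q$ is negative definite and each $z^\alpha$ vanishes on $S_\alpha^\varepsilon$, for a small $\varepsilon$. Let $V^\perp$ be its $Q$-orthogonal complement in $L^2$. By the definition of the index and by nondegeneracy, $Q>0$ on $(Y\cap V^\perp)\setminus\{0\}$.

Since (14) is a submersion, there is a local diffeomorphism $\Phi$ of $L^2$ with

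$$\Phi(0)=u,\qquad\Phi'(0)=\mathrm{id},\qquad\Gamma(\Phi(w))=\Gamma(u)+\Gamma'(u)w.$$

For small $w$, the control $\Phi(w)$ is admissible exactly when $w$ lies in the convex set

$$K=\{w:\ \delta x(T)=0,\ \ y^\alpha+z^\alpha\le0\text{ on }S^\varepsilon_\alpha\text{ for all }\alpha\}.$$

We have $K+V=K$. So each $w\in K$ splits as $w^-+w^+$ with $w^-\in V$ and $w^+\in K\cap V^\perp$.

Put $g(w)=J(\Phi(w))-J(u)$ and $\ell(w)=-\sum\int z^\alpha\rho_\alpha\,dt$. Then $\ell\ge0$ on $K$ and $\ell=0$ on $V$. Expansion of $\mathcal L\circ\Phi$ gives, on $K$,

$$g(w)=\ell(w^+)+\tfrac12Q(w^+)+\tfrac12Q(w^-)+e(w),\tag{16}$$

where $e(0)=0$ and $\|e'(w)\|\le C\|w\|^2$.

We claim that for some $\gamma>0$ and all small $w^+\in K\cap V^\perp$,

$$\ell(w^+)+Q(w^+)\ge\gamma\big(\ell(w^+)+\|w^+\|^2\big).\tag{17}$$

It is enough to bound $\frac12\ell+Q$ below by a positive multiple of $\|w^+\|^2$. If this fails along $w_k^+\to0$, let $h_k=w_k^+/\|w_k^+\|\rightharpoonup h$. Then $\limsup Q(h_k)\le0$ and $\ell(h)=0$. The functions $z^\alpha$ of $h$ are nonpositive on $S_\alpha$, so (ii) gives $h\in Y\cap V^\perp$. This contradicts (7).

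At $w\in K$ the direction $w^--w^+$ points into $K$. By (16) and (17), for small $w\ne0$,

$$g'(w)(w^--w^+)=-\ell(w^+)-Q(w^+)+Q(w^-)+O(\|w\|^3)<0.$$

Thus $\Phi(w)$ is not an extremal, and $u$ is isolated.

For small $\delta$ put

$$E=\{w\in K:\ \|w^-\|\le\delta,\ \|w^+\|\le\delta,\ g(w)\le0\}.$$

By (16) and (17), every $w\in E\setminus\{0\}$ has $w^-\ne0$. Also $g<0$ at small nonzero points of $V$.

Suppose that $g(w)=0$ at a small $w\in K\setminus\{0\}$. Then (16) gives $\|w\|^2\le C(\ell(w^+)+\|w^+\|^2)$. By (17),

$$g'(w)w^+=\ell(w^+)+Q(w^+)+O(\|w\|^3)>0.$$

So along a segment $w^-+sw^+$, $0<s\le1$, the function $g$ has a positive derivative at each of its zeros. If $w\in E$, the whole segment therefore lies in $E$.

Letting $s$ decrease to $0$ deforms the pair $(E,E\setminus\{0\})$ onto $(D,D\setminus\{0\})$, where $D$ is the $\delta$-ball of $V$. Excision completes the proof. ∎

*Proof of Theorem 3.2.* All extremals are regular, hence nondegenerate by Theorem 3.1. By Lemma 7.1 they form a compact subset of $\mathcal C^c$, since the weak slope is lower semicontinuous. By Lemma 7.2 this set is finite. Lemma 7.2 and Corvellec's theorem now give (8). ∎

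*Proof of Corollary 3.3.* By (M2) and a partition of unity, there are two smooth time dependent vector fields. The first points strictly inward with respect to all active constraints. The flow of the second keeps each $\psi^\alpha-\zeta^\alpha$ constant near its zero set in the admissible region.

The first field, cut off near $t=0$ and $t=T$, verifies (M3) for all $c$. The second identifies the admissible arcs with the $H^1$ paths in $\Omega$ between two interior points. Pushing inward and smoothing shows that this space is weakly homotopy equivalent to the space of continuous paths, hence to the loop space of $\Omega$.

Its homology is the direct limit of $H_k(\mathcal C^c)$ as $c\to\infty$. By (8), $M_k\ge\dim H_k(\mathcal C^c)$ whenever no extremal has $J=c$. The corollary follows. ∎

## 8. Two Auxiliary Lemmas

The first lemma is the parametric form of Sard's theorem. The maps to which we applied it are smooth on finite dimensional slices, and their first derivatives are jointly continuous.

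**Lemma 8.1.** *Let $\Theta$ be a second countable finite dimensional manifold. Let $\mathcal S$ be such a map from an open set $\mathcal O\subset\Theta\times\Pi$ into $\mathbb R^M$, with $\partial_\pi\mathcal S$ everywhere onto. Then, for $\pi$ outside a negligible set, $0$ is a regular value of $\mathcal S(\cdot,\pi)$. In particular, $\mathcal S(\cdot,\pi)$ has no zeros if $\dim\Theta<M$.*

*Proof.* The set $\mathcal B$ on which $\mathcal S=0$ and $\partial_\theta\mathcal S$ is not onto is closed in $\mathcal O$. Polynomials are dense in $C^\infty$. So each point of $\mathcal O$ has an open neighborhood on which, for some $d$, the restriction of $\partial_\pi\mathcal S$ to $\Pi_d$ is onto.

Inside this neighborhood choose a neighborhood $\Theta'\times\Pi'$ of the point, with $\Theta'$ compact and $\Pi'$ closed. The projection of $\mathcal B\cap(\Theta'\times\Pi')$ to $\Pi$ is closed. By the finite dimensional transversality theorem, it meets each translate of $\Pi_d$ in a null set. Countably many such neighborhoods cover $\mathcal O$, because $\Theta\times\Pi$ is second countable. ∎

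**Lemma 8.2.** *For a regular extremal and small $\varepsilon>0$, there is a linear operator $\mathcal R$ such that the variation $\mathcal R\eta$ has $z^\alpha=\eta^\alpha$ on $S^\varepsilon_\alpha$ for each $\alpha$. It is bounded from $H^1$ to $L^2$, from $W^{1,\infty}$ to $L^\infty$, and from $C^1$ to $C^0$.*

*If (i) holds, the continuous variations with each $z^\alpha$ zero near $S_\alpha$ are dense in $Y_0$.*

*Proof.* Choose smooth functions $\vartheta_\alpha$ which vanish on $S_\alpha^\varepsilon$ and are positive outside $S_\alpha^{2\varepsilon}$. For small $\varepsilon$, (R1) and (R2) show that $\vartheta_\alpha(0)>0$ and that the matrix $(\psi_xf_u\mid\operatorname{diag}\vartheta)$ has rank $m$ at all times.

We seek $w$ and auxiliary functions $v^\alpha$ with $z^\alpha+\vartheta_\alpha v^\alpha=\eta^\alpha$. At $t=0$ this determines $v(0)$. After differentiation the condition reads

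$$\psi_xf_uw+(\operatorname{diag}\vartheta)\dot v=\dot\eta+(\text{terms linear in }\delta x\text{ and }v),$$

with continuous coefficients. Solve for $(w,\dot v)$ by a continuous right inverse of the matrix, and substitute in the equation for $\delta x$. The result is a linear differential equation for $(\delta x,v)$. Its solution defines $\mathcal R$, with the stated bounds.

Now let $w\in Y_0$. Let $\chi_\alpha$ be a smooth function equal to one near $S_\alpha$ and supported in $S_\alpha^\delta$, with $|\dot\chi_\alpha|\le C/\delta$. Since $z^\alpha=0$ on $S_\alpha$, Poincaré's inequality gives $\|\chi_\alpha z^\alpha\|_{H^1}\to0$ as $\delta\to0$.

Fix a small $\delta$, and then a continuous variation $w'$ sufficiently close to $w$. The variation $w'-\mathcal R\big((\chi_\alpha z'^\alpha)_\alpha\big)$ is continuous and close to $w$, and each of its functions $z^\alpha$ vanishes near $S_\alpha$. ∎
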